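\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cnt}{\mathfrak n}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\Hil}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Geometric means of HPD Toeplitz matrix-sequences with piecewise continuous symbols: a sharp and nonlocal law for the outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the geometric mean of the Hermitian Positive Definite (HPD) Toeplitz matrices $A_n=T_n(f)+\varepsilon_nI$ and $B_n=T_n(g)+\varepsilon_nI$. Here $0\le\varepsilon_n\to0$, and $f,g$ are scalar, univariate, nonnegative, piecewise continuous functions, neither of them zero almost everywhere. The Generalized Locally Toeplitz (GLT) formula for the mean says that
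\[
E_n=G(A_n,B_n)-T_n(\sqrt{fg})
\]
has $o(n)$ eigenvalues above any threshold $\lambda>0$. We determine how far this can be improved. For every $\delta>0$, the number of such eigenvalues differs by at most $\delta\ell_n+O(1)$ from
\[
\nu(\lambda)\,\ell_n,\qquad \ell_n=\log\Big(1+\frac{n}{\log(2+\beta_n)}\Big),
\]
where $\nu$ is an explicit function of the jumps of $f,g$ and $\beta_n$ is the first diagonal entry of $(A_n+B_n)^{-1}$. The rate of growth therefore depends on the symbols far from the jumps. In an example, a distant flat zero turns $\log n$ into any prescribed fraction of $\log n$. For $\varepsilon_n=0$, a common zero arc always makes the number bounded. The count comes from an explicit formula for $E_n$, whose error tends to zero in spectral norm when $\log(f+g)$ is not integrable. We also characterize when $\{E_n\}_n$ is properly clustered at zero and when $\|E_n\|\to0$, and we find the number of outliers and the limit of the largest eigenvalue in a numerical example of Ilyas, Khan, Loi, and Serra-Capizzano.
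\end{abstract}

\section{Introduction}

The geometric mean $G(A,B)=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ of two HPD matrices goes back to Pusz and Woronowicz \cite{PW} and is the basic example in the theory of Kubo and Ando \cite{KA}. It does not preserve the Toeplitz structure exactly, but it does so asymptotically. If two HPD matrix-sequences have scalar GLT symbols $\kappa_1,\kappa_2$, one of which is nonzero almost everywhere (a.e.), then their mean has GLT symbol $(\kappa_1\kappa_2)^{1/2}$; see \cite[Theorem 10.2]{GS} and the multilevel and block versions in \cite{AKS}.

Ilyas, Khan, Loi, and Serra-Capizzano \cite{IKLS} state the same formula for commuting symbols without any invertibility assumption. For Toeplitz matrices generated by $f$ and $g$, the formula means that the mean differs from $T_n(\sqrt{fg})$ by a matrix of small norm plus a matrix of rank $o(n)$. Their experiments include discontinuous generating functions and shifts such as $n^{-3}I$, and they show eigenvalues that the symbol does not describe. In Case~1, Example~1 of \cite[Section 4.4]{IKLS} the symbol of the mean is zero, yet the largest eigenvalue equals $3.91$, $4.04$, $4.13$, $4.21$ for $n=40,80,160,320$. The bound given there for the number of outliers is $o(n)$.

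Two earlier lines of work suggest what a better bound could be. For continuous and strictly positive symbols, Bini, Iannazzo, and Meng \cite{BIM} prove that the mean of semi-infinite Toeplitz matrices is Toeplitz plus compact, which corresponds to $O(1)$ outliers. If $f+g$ is constant, the mean is a function of a single Toeplitz matrix. In that setting each jump contributes a multiple of $\log n$ determined by the jump alone, as in the theorems of Landau and Widom \cite{LW} and Basor \cite{Basor}. We show that this locality is lost when the two symbols are allowed to degenerate together, as they are in \cite{IKLS}.

\subsection*{Main results}

Let $f,g,\varepsilon_n,E_n,\beta_n,\ell_n$ be as in the abstract. No assumption is made on the size or shape of the zero sets. We call a point $\vartheta$ an \emph{active jump} if the two vectors of one-sided limits $(f(\vartheta\pm),g(\vartheta\pm))$ are linearly independent.

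Theorem \ref{th:structure} writes $E_n$ as a sum of explicit matrices, one for each active jump, plus a remainder. The remainder has $O(1)$ singular values above each positive threshold, and it tends to zero in norm if $\log(f+g)\notin L^1$. For instance, for $0<a<\pi$,
\begin{equation}\label{eq:intro}
G\big(T_n(\one_{(0,a)}),T_n(\one_{(-a,0)})\big)=\frac1\pi\Big[\frac{N}{N^2-4x_jx_l}\Big]_{j,l=0}^{n-1}+o(1),\qquad N=\frac n{\sin(a/2)},\quad x_j=j-\frac{n-1}2,
\end{equation}
in spectral norm.

Theorem \ref{th:count} shows that the least rank needed to approximate $E_n$ within $\lambda$ is $\nu(\lambda)\ell_n$, up to $\delta\ell_n+O(1)$ for every $\delta>0$. The number $1/\beta_n$ is the error of linear prediction for the spectral density $f+g+2\varepsilon_n$, so $\ell_n$ depends on the symbols on the whole circle. If $\log(f+g)\in L^1$, then $\ell_n=\log n+O(1)$. Section \ref{sec:ex} exhibits pairs with $\varepsilon_n=0$, all identical near their only active jump, for which $\ell_n$ is asymptotic to any prescribed fraction of $\log n$, or is bounded. When the symbols have a common zero arc and an active jump, the shift itself sets the rate: $\varepsilon_n=\exp(-n^b)$ with $0<b<1$ gives $\ell_n=(1-b)\log n+O(1)$.

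Theorem \ref{th:criteria} gives necessary and sufficient conditions for the two natural strengthenings of the GLT formula, namely a proper cluster at zero and convergence in norm.

The proofs do not use the theorems of \cite{IKLS}. For the pairs considered here the GLT formula is a consequence of Theorem \ref{th:count}, and we make no claim about general GLT pairs. The main tool is Lemma \ref{lem:CD}, an expansion of the Christoffel--Darboux kernel of a weight that is constant on an arc and may degenerate arbitrarily elsewhere. The closest result we know is the theorem of Eichinger, Luki\'c, and Simanek \cite{ELS}, which also uses Weyl functions and gives the sine kernel as a scaling limit under a purely local hypothesis. Our hypothesis is stronger, because we need a bounded error on a fixed arc, uniformly in the weight.

\subsubsection*{Structure of the work}

Section \ref{sec:tools} fixes the notation, recalls the classical results that we use, and proves the kernel expansion. Section \ref{sec:main} contains the three theorems. Section \ref{sec:ex} treats the example from \cite{IKLS} and the effect of distant zeros and of shifts. Section \ref{sec:concl} lists open questions.

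\section{Spectral tools}\label{sec:tools}

\subsection{Notation and terminology}

We work in $L^2=L^2([-\pi,\pi],d\theta/2\pi)$ and write $z=e^{i\theta}$. Integrals without limits, and kernels of operators on $L^2$, refer to this measure. A bounded function also denotes the corresponding multiplication operator, and $\one_J$ is the indicator of $J$. Let $P$ be the orthogonal projector onto $\Pn=\operatorname{span}\{1,z,\dots,z^{n-1}\}$. We identify $n\times n$ matrices, indexed from $0$, with operators $X=PXP$, so that $T_n(a)=PaP$. Let $\Pi$ be the projector onto the closed span of $z^j$, $j\ge0$. For a periodic Lipschitz function $a$,
\begin{equation}\label{eq:comm}
[a,\Pi]\ \text{ has kernel }\ \frac{a(\theta)-a(\theta')}{1-e^{i(\theta-\theta')}}.
\end{equation}

The spectral and Frobenius (Hilbert--Schmidt) norms are $\|\cdot\|$ and $\|\cdot\|_2$. The letter $C$ denotes constants independent of $n$, and $x\asymp y$ means $C^{-1}y\le x\le Cy$. For $\lambda>0$, let $\cnt(\lambda,X)$ be the number of singular values of $X$ larger than $\lambda$. It is also the least rank of an $R$ with $\|X-R\|\le\lambda$. A matrix-sequence is \emph{zero-distributed} if $\cnt(\lambda,X_n)=o(n)$ for each $\lambda>0$, and \emph{properly clustered at zero} if $\cnt(\lambda,X_n)=O(1)$ for each $\lambda>0$.

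\subsection{Geometric mean and parallel sum}

The mean $G$ is monotone, commutes with congruences, and satisfies $G(A,B)\le(A+B)/2$. Let $A:B=(A^{-1}+B^{-1})^{-1}$. The following formulas \cite{PW,KA,AD} reduce to the scalar case by a simultaneous congruence:
\begin{align}
G(A,B)&=S^{1/2}\big(R(I-R)\big)^{1/2}S^{1/2},\qquad S=A+B,\quad R=S^{-1/2}AS^{-1/2},\label{eq:PW}\\
G(A,B)&=\frac1\pi\int_0^\infty (tA:B)\,t^{-3/2}\,dt,\label{eq:int}\\
\langle (A:B)p,p\rangle&=\min_q\big\{\langle A(p-q),p-q\rangle+\langle Bq,q\rangle\big\}.\label{eq:var}
\end{align}

\subsection{Prediction, orthogonal polynomials, and truncated convolutions}

For (S) and (O) we refer to \cite[Chapters 1--3]{Simon}, and for (K) to \cite{KMS}.

\textbf{(S) Szeg\H o--Kolmogorov--Krein theorem.} Let $w\ge0$ be bounded and not zero a.e., and put $\beta_n(w)=(T_n(w)^{-1})_{00}$. Then
\[
1/\beta_n(w)=\min\Big\{\int w|p|^2:\ p\in\Pn,\ p(0)=1\Big\}
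\]
decreases to $\exp\int\log w$. The polynomials in $z$ are dense in $L^2(w)$ if and only if $\log w\notin L^1$.

\textbf{(O) Schur algorithm and Szeg\H o recursion.} Let $\mu$ be a probability measure with infinite support on the unit circle. Let $\varphi_k$ be its orthonormal polynomials, $\varphi_k^*(z)=z^k\overline{\varphi_k(1/\bar z)}$, and $F(z)=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)$. In the unit disk $\mathbb D$ define
\begin{equation}\label{eq:schur}
\omega_0=\frac{F-1}{F+1},\qquad \alpha_k=\omega_k'(0),\qquad \omega_{k+1}=\frac{\omega_k/z-\alpha_k}{1-\bar\alpha_k\omega_k/z},\qquad r_k=(1-|\alpha_k|^2)^{1/2}.
\end{equation}
By Geronimus' theorem,
\begin{equation}\label{eq:rec}
r_k\varphi_{k+1}=z\varphi_k-\bar\alpha_k\varphi_k^*,\qquad r_k\varphi_{k+1}^*=\varphi_k^*-\alpha_kz\varphi_k .
\end{equation}
Moreover $\varphi_n^*(0)=\prod_{k<n}r_k^{-1}$, the minimum of $\int|p|^2d\mu$ over $p\in\Pn$ with $p(0)=1$ equals $\varphi_{n-1}^*(0)^{-2}$, and
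\begin{equation}\label{eq:CD}
\sum_{k<n}\varphi_k(z)\overline{\varphi_k(\zeta)}=\frac{\varphi_n^*(z)\overline{\varphi_n^*(\zeta)}-\varphi_n(z)\overline{\varphi_n(\zeta)}}{1-z\bar\zeta}.
\end{equation}

\textbf{(K) Kac--Murdock--Szeg\H o theorem.} Let $H\ge0$ be a Schwartz function on $\mathbb R$, and put $\widehat H(u)=\frac1{2\pi}\int_{\mathbb R}H(\xi)e^{-i\xi u}d\xi$. Let $W_L(H)$ be the operator with kernel $\widehat H(u-v)$ on an interval of length $L$. If $\lambda>0$ and $\{H=\lambda\}$ has measure zero, then
\[
\lim_{L\to\infty}\frac{\cnt(\lambda,W_L(H))}L=\frac{|\{H>\lambda\}|}{2\pi}.
\]

\subsection{The Christoffel--Darboux kernel of a locally constant weight}

The next lemma says that, where $w=1$, the space $w^{1/2}\Pn$ looks like the span of $z^{-m},\dots,z^{n+m-1}$. The number $m$ of extra frequencies on each side measures how small $w$ is elsewhere. Two devices in the proof are borrowed: continuation of Weyl functions through the spectrum, familiar for reflectionless operators \cite{Remling}, and Rogosinski's coefficient estimate for typically real functions \cite{Rog}.

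\begin{lemma}\label{lem:CD}
Let $0<\eta_0\le1$ and $\eta_1=\eta_0/4$. Let $0\le w\le1$ be measurable, with $w=1$ on $(-\eta_0,\eta_0)$. Let $Q$ be the orthogonal projector onto $w^{1/2}\Pn$, and put
\[
K=\max\Big\{|p(1)|^2:\ p\in\Pn,\ \int w|p|^2=1\Big\}\ge n,\qquad m=1+\Big\lfloor\frac{K-n}2\Big\rfloor .
\]
There is a smooth real function $\gamma$ on $[-\eta_1,\eta_1]$ with the following properties, where the constants depend only on $\eta_0$.
\begin{itemize}
\item[(a)] For $|\theta|,|\theta'|\le\eta_1$ the kernel of $Q$ satisfies
\[
\bigg|Q(\theta,\theta')-\frac{e^{-i(\gamma(\theta)-\gamma(\theta'))}-e^{in(\theta-\theta')+i(\gamma(\theta)-\gamma(\theta'))}}{1-e^{i(\theta-\theta')}}\bigg|\le C.
\]
\item[(b)] $|\gamma'(\theta)-m|\le C(1+m|\theta|)$ for $|\theta|\le\eta_1$.
\item[(c)] $\int_{\eta_1<|\theta'|\le\pi}|Q(\theta,\theta')|^2d\theta'\le C$ for $|\theta|\le\eta_1/2$.
\item[(d)] $m\asymp\log(2+\beta_n(w))\le Cn$.
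\end{itemize}
\end{lemma}

\begin{proof}
Let $c=\int w\in[\eta_0/\pi,1]$, and apply (O) to $d\mu=w\,d\theta/(2\pi c)$. Put $\mathcal I=\{e^{i\theta}:|\theta|<\eta_0\}$ and $\Omega=\mathbb D\cup\mathcal I\cup\{|z|>1\}$. The set $\Omega$ is open and connected.

\emph{Step 1: continuation.} In $\mathbb D$ we have $0<\re F\le1/c$, and $\re F$ tends to $1/c$ on $\mathcal I$. By reflection, $F(z)=2/c-\overline{F(1/\bar z)}$ extends $F$ holomorphically to $\Omega$, with $\re F>0$. Hence $\omega_0$ belongs to the class $\mathcal S$ of holomorphic maps $\Omega\to\mathbb D$ that fix $0$.

If $\omega\in\mathcal S$, then $|\omega/z|\le1$ in $\mathbb D$ by the Schwarz lemma, and $|\omega/z|<1$ in $\Omega\setminus\mathbb D$. By the maximum principle, $|\omega/z|<1$ in all of $\Omega$. Thus \eqref{eq:schur} gives $\omega_k\in\mathcal S$ for every $k$. The class $\mathcal S$ is compact by Montel's theorem and the maximum principle. Therefore $|\alpha_k|$, and $|\omega_k|$ on any compact subset of $\Omega$, are bounded away from $1$, uniformly in $k$ and $w$. The derivatives $\omega_k'$ are uniformly bounded on compact subsets.

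\emph{Step 2: the phase.} Put $\Psi_k=\varphi_k^*-\omega_k\varphi_k$. From \eqref{eq:schur} and \eqref{eq:rec},
\[
\Psi_{k+1}=\frac{1+\bar\alpha_k\omega_{k+1}}{r_k}\,\Psi_k,\qquad 1-\Big|\frac{\omega_k}z\Big|^2=\frac{r_k^2(1-|\omega_{k+1}|^2)}{|1+\bar\alpha_k\omega_{k+1}|^2}.
\]
Since $\Psi_0=1-\omega_0$, the function $\Psi_n$ has no zeros in $\Omega$, and
\begin{equation}\label{eq:J}
\frac{|\Psi_n|^2}{1-|\omega_n|^2}=\frac1{\re F}\prod_{k<n}\frac{1-|\omega_k|^2}{1-|\omega_k/z|^2}\quad\begin{cases}=c&\text{on }\mathcal I,\\ \ge c&\text{in }\mathbb D.\end{cases}
\end{equation}
In particular, $\log|\Psi_n|$ is uniformly bounded below on each compact subset of $\mathbb D\cup\mathcal I$.

For complex $\theta$ with $|\theta|<\eta_0$, write $\omega(\theta)=\omega_n(e^{i\theta})$ and define a holomorphic function $\gamma$ by
\[
e^{-i\gamma(\theta)}=\Psi_n(e^{i\theta})\Big(c\big(1-\omega(\theta)\overline{\omega(\bar\theta)}\big)\Big)^{-1/2},
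\]
using the principal square root. By \eqref{eq:J}, $\gamma$ is real for real $\theta$. Put $r=\eta_0/2$. By Step 1,
\begin{equation}\label{eq:Im}
\big|\im\gamma(\theta)-\log|\Psi_n(e^{i\theta})|\big|\le C\qquad(|\theta|\le r).
\end{equation}
Hence $\im\gamma+C\ge0$ on the upper half of this disk. The Taylor coefficients $\gamma_j$ of $\gamma$ are real, so
\[
\gamma_jr^j=\frac2\pi\int_0^\pi\im\gamma(re^{it})\sin jt\,dt\qquad(j\ge1).
\]
Applying $|\sin jt|\le j\sin t$ to the integral of $\im\gamma+C$, we obtain $|\gamma_j|\le Cjr^{-j}(1+|\gamma_1|)$. Consequently
\begin{equation}\label{eq:gamma}
|\gamma'(\theta)-\gamma_1|\le C(1+|\gamma_1|)|\theta|\qquad(\theta\in\mathbb C,\ |\theta|\le\eta_1).
\end{equation}

\emph{Step 3: the kernel.} On $\mathcal I$ we have $z^n\overline{\Psi_n}=\varphi_n-\bar\omega\varphi_n^*$. Solving for the two polynomials gives
\[
\binom{\varphi_n^*}{\varphi_n}=\sqrt c\,U(\theta)\mathbf e(\theta),\qquad U=\frac1{\sqrt{1-|\omega|^2}}\begin{pmatrix}1&\omega\\ \bar\omega&1\end{pmatrix},\qquad \mathbf e=\binom{e^{-i\gamma}}{e^{in\theta+i\gamma}}.
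\]
On $[-\eta_1,\eta_1]$ the matrix $U$ is uniformly bounded and uniformly Lipschitz. Also $U^*\Sigma U=\Sigma$ for $\Sigma=\operatorname{diag}(1,-1)$. By \eqref{eq:CD},
\[
(1-e^{i(\theta-\theta')})Q(\theta,\theta')=\mathbf e(\theta')^*U(\theta')^*\Sigma U(\theta)\mathbf e(\theta)=\mathbf e(\theta')^*\Sigma\,\mathbf e(\theta)+O(|\theta-\theta'|),
\]
which is (a). Letting $\theta'\to\theta=0$ gives $K=Q(0,0)=n+2\gamma_1+O(1)$. Thus $\gamma_1=m+O(1)$, and (b) follows from \eqref{eq:gamma}. Part (c) follows from \eqref{eq:CD}, because $|\varphi_n^*|=|\varphi_n|$ on the circle, $|\varphi_n|\le C$ on $[-\eta_1,\eta_1]$, and $\int w|\varphi_n|^2=c$.

Finally, fix $y>0$ small enough, depending only on $\eta_0$. By \eqref{eq:Im} and \eqref{eq:gamma},
\[
my/2-C\le\log|\Psi_n(e^{-y})|\le2my+C.
\]
Apply Harnack's inequality to the positive harmonic function $\log|\Psi_n|+C$ in $|z|<e^{-y/2}$. Since $\Psi_n(0)=\varphi_n^*(0)\ge1$, it gives $m\asymp1+\log\varphi_n^*(0)$. The $r_k$ are bounded away from zero, so $2\log\varphi_n^*(0)=\log\beta_n(w)+O(1)$ and $\log\varphi_n^*(0)\le Cn$. This proves (d).
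\end{proof}

\section{Geometric mean of Toeplitz matrix-sequences}\label{sec:main}

From now on $f,g\ge0$ are $2\pi$-periodic and neither is zero a.e. They are continuous except at finitely many points per period, where finite one-sided limits exist. Given $0\le\varepsilon_n\to0$, put
\[
f_n=f+\varepsilon_n,\quad g_n=g+\varepsilon_n,\quad s=f+g,\quad s_n=f_n+g_n,\quad A_n=T_n(f_n),\quad B_n=T_n(g_n),
\]
\[
E_n=G(A_n,B_n)-T_n(\sqrt{fg}),\qquad \Delta_n=G(A_n,B_n)-T_n(\sqrt{f_ng_n}),\qquad\beta_n=\beta_n(s_n).
\]
Then $\|E_n-\Delta_n\|\to0$ and $E_n\ge\Delta_n\ge0$. The last inequality is due to Ando \cite{Ando} and also follows from \eqref{eq:Dt} below.

By (S), $\beta_n$ is bounded if $\log s\in L^1$. Otherwise $\beta_n\to\infty$, because $\limsup_n1/\beta_n\le\int s|p|^2$ for every polynomial with $p(0)=1$.

\begin{definition}
A norm-bounded matrix-sequence is \emph{negligible} if it is properly clustered at zero, in the case $\log s\in L^1$, or if it tends to zero in norm, in the case $\log s\notin L^1$.
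\end{definition}

Negligible sequences form a two-sided $*$-ideal in the algebra of norm-bounded sequences. This ideal is closed for the seminorm $\limsup_n\|X_n\|$.

\subsection{The correction matrices}

At a point $\vartheta$ write $f_\pm,g_\pm$ for the one-sided limits, and put $d_\vartheta=|\sqrt{f_+g_-}-\sqrt{f_-g_+}|$. The finite set of active jumps, taken modulo $2\pi$, is $\Theta=\{\vartheta:d_\vartheta>0\}$. For $\vartheta\in\Theta$ and $0\le t\le1$ define
\[
h_\vartheta(t)=\sqrt{\big((1-t)f_-+tf_+\big)\big((1-t)g_-+tg_+\big)}-\big((1-t)\sqrt{f_-g_-}+t\sqrt{f_+g_+}\big),
\]
\[
H_\vartheta(\xi)=h_\vartheta\Big(\frac{1+\tanh\pi\xi}2\Big).
\]
The squares of the two terms of $h_\vartheta$ differ by $d_\vartheta^2\,t(1-t)$. So $h_\vartheta$ vanishes at $0$ and $1$, and is positive and analytic in between. Writing $H_\vartheta$ in terms of $e^{2\pi\xi}$ shows that it is holomorphic and $O(e^{-\pi|\re\xi|})$ for $|\im\xi|\le1/4$. Hence it is a Schwartz function.

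The numbers $s(\vartheta\pm)$, $\vartheta\in\Theta$, are positive. Fix $c_0>0$ smaller than all of them, and let
\[
w_n=\min\{1,s_n/c_0\}.
\]
Then $w_n\asymp s_n$, and $w_n=1$ on a fixed neighborhood of $\Theta$. For $\vartheta\in\Theta$ and $\mathbf v=(e^{-ij\vartheta})_{j=0}^{n-1}$ set
\[
K_{n,\vartheta}=\mathbf v^*T_n(w_n)^{-1}\mathbf v,\qquad m=1+\Big\lfloor\frac{K_{n,\vartheta}-n}2\Big\rfloor,\qquad N=n+2m,\qquad L_{n,\vartheta}=2\log\frac{N+n}{N-n}.
\]
After a rotation, $K_{n,\vartheta}$ and $m$ are the numbers in Lemma \ref{lem:CD}. Hence
\begin{equation}\label{eq:m}
m\asymp\log(2+\beta_n)\le Cn.
\end{equation}
In particular, every sequence with Frobenius norm $O(m^{-1/2})$ is negligible.

Let $J_N=(-N/2,N/2)$, $J_n=(-n/2,n/2)$, and $x_j=j-(n-1)/2$. For $x,y\in J_N$ put
\[
u(x)=\log\frac{N/2+x}{N/2-x},\qquad \Gamma(x,y)=\sqrt{u'(x)u'(y)}\;\widehat H_\vartheta\big(u(x)-u(y)\big).
\]
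The correction matrix of the jump is
\[
M_{n,\vartheta}=\big[e^{-i(j-l)\vartheta}\,\Gamma(x_j,x_l)\big]_{j,l=0}^{n-1}.
\]
It is positive semidefinite, since $H_\vartheta\ge0$. If $f_+g_+=f_-g_-=0$, then
\begin{equation}\label{eq:disjoint}
H_\vartheta(\xi)=\frac{d_\vartheta}{2\cosh\pi\xi},\qquad \widehat H_\vartheta(u)=\frac{d_\vartheta}{4\pi\cosh(u/2)},\qquad \Gamma(x,y)=\frac{d_\vartheta}\pi\,\frac N{N^2-4xy}.
\end{equation}

To relate $\Gamma$ to a jump, use the Fourier transform $\psi\mapsto\int_{\mathbb R}\psi(x)e^{ix\theta}dx$ on $L^2(\mathbb R)$. Let $\Hil$ be the projector onto the functions whose transform is supported in $\theta\ge0$, and let $\Hil_N=\one_{J_N}\Hil\one_{J_N}$. Let $V:L^2\to L^2(\mathbb R)$ be the isometry that sends $z^j$, $j\in\mathbb Z$, to the indicator of the unit interval centered at $x_j$. Part (a) below is the classical diagonalization of the finite Hilbert transform \cite{KP}.

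\begin{lemma}\label{lem:model}
Let $\vartheta=0\in\Theta$, and omit the index $\vartheta$.
\begin{itemize}
\item[(a)] The operator $h(\Hil_N)$ has kernel $\Gamma$ on $J_N\times J_N$. Its compression $\Gamma_n$ to $L^2(J_n)$ is unitarily equivalent to $W_{L_n}(H)$.
\item[(b)] $\|VM_nV^*-\Gamma_n\|_2\le C/m$.
\item[(c)] If $\chi$ is real, bounded, and equal to $1$ near $0$, then $(I-T_n(\chi))M_n$ and $M_n(I-T_n(\chi))$ are negligible.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $\Hil-\frac12I$ has the principal value kernel $1/(2\pi i(x-y))$. The unitary change of variable $x=\frac N2\tanh\frac u2$ turns its compression to $L^2(J_N)$ into convolution with $1/(4\pi i\sinh(u/2))$. Since
\[
\int_{\mathbb R}\frac{\sin\xi u}{\sinh(u/2)}\,du=2\pi\tanh\pi\xi,
\]
$\Hil_N$ becomes the Fourier multiplier $(1+\tanh\pi\xi)/2$. The image of $J_n$ has length $L_n$. This proves (a).

On $J_n$ we have $u'\le2/m\le2$, $|u''|\le(u')^2$, and $|u'''|\le2(u')^3$. Put $H_*=|\widehat H|+|\widehat H'|+|\widehat H''|$. On $J_n^2$, every partial derivative of $\Gamma$ of order one or two is bounded by
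\[
C\big(u'(x)+u'(y)\big)\sqrt{u'(x)u'(y)}\,H_*\big(u(x)-u(y)\big).
\]
Its squared $L^2(J_n^2)$ norm is therefore at most $C\int_{J_n}u'(x)^3dx\le C/m^2$. Apply the Sobolev and Poincar\'e inequalities on the closed unit squares centered at $(x_j,x_l)$. They show that the squared oscillations of $\Gamma$ on these squares have sum at most $C/m^2$. This gives (b).

The same estimate bounds the squared differences of consecutive rows of $M_n$, summed over all rows, by $C/m^2$. Each single row has squared norm at most $2\int_{J_n}|\Gamma(x_j,y)|^2dy+C/m^2\le C/m$. Hence $\|(z-1)M_n\|_2^2\le C/m$. Since $(1-\chi)/(z-1)$ is bounded, $\|(I-T_n(\chi))M_n\|_2=O(m^{-1/2})$. Taking adjoints completes the proof of (c).
\end{proof}

\subsection{Localization at the active jumps}

\begin{lemma}\label{lem:away}
If $\chi$ is continuous, periodic, and zero on $\Theta$, then $\{\Delta_nT_n(\chi)\}_n$ is negligible.
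\end{lemma}

\begin{proof}
For $a,b\ge0$ and $p,q\in\mathbb C$ let
\[
\Phi(a,b;p,q)=a|p-q|^2+b|q|^2-(a:b)|p|^2=(a+b)\Big|q-\frac a{a+b}\,p\Big|^2,
\]
where $a:b=ab/(a+b)$, and both $a:b$ and $\Phi$ are zero if $a=b=0$. The function $\Phi$ is continuous, and it is convex in $q$. Put $\Delta_n^t=(tA_n:B_n)-T_n(tf_n:g_n)$. By \eqref{eq:int} and \eqref{eq:var},
\begin{equation}\label{eq:Dt}
\Delta_n=\frac1\pi\int_0^\infty\Delta_n^t\,t^{-3/2}dt,\qquad \langle\Delta_n^tp,p\rangle=\min_{q\in\Pn}\int\Phi(tf_n,g_n;p,q).
\end{equation}
We have $\|\Delta_n^t\|\le C\min\{t,1\}$. Also $tA:B\le t'A:B\le(t'/t)(tA:B)$ for $t\le t'$, so $\Delta_n^t$ is locally Lipschitz in $t>0$, uniformly in $n$. The integral is thus a limit of Riemann sums, uniformly in $n$, and it suffices to treat $\Delta_n^t$ for a fixed $t$.

For each point $\vartheta$ there is a number $\tau_\vartheta$ with $\Phi(tf_\pm,g_\pm;\chi(\vartheta),\tau_\vartheta)=0$ for both signs. If $\vartheta\in\Theta$, take $\tau_\vartheta=0$. Otherwise both vectors $(tf_\pm,g_\pm)$ are multiples of one vector $(\rho,1-\rho)$, and we take $\tau_\vartheta=\rho\chi(\vartheta)$.

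Fix $0<\delta<1$. A partition of unity and convexity give a continuous $\tau$ with $\Phi(tf,g;\chi,\tau)\le\delta$ a.e. Hence there are trigonometric polynomials $\chi_1,\tau_1$, of degree at most some $k$, such that
\[
\|\chi-\chi_1\|_\infty\le\delta,\qquad \Phi(tf_n,g_n;\chi_1,\tau_1)\le2\delta\quad\text{a.e., for large }n.
\]
Let $\Xi_k$ be the projector onto the first $k$ and the last $k$ coordinates. If $p\in\Pn$ and $\Xi_kp=0$, then $\chi_1p$ and $\tau_1p$ lie in $\Pn$. By \eqref{eq:Dt}, $\langle\Delta_n^t\chi_1p,\chi_1p\rangle\le2\delta\|p\|^2$. Therefore
\[
\limsup_n\|\Delta_n^tT_n(\chi)-\Delta_n^tT_n(\chi_1)\Xi_k\|\le C\sqrt\delta,
\]
with $C$ independent of $\delta$. It remains to show that $\Delta_n^tT_n(\chi_1)\Xi_k=\Delta_n^t\Xi_{2k}T_n(\chi_1)\Xi_k$ is negligible. Its rank is at most $2k$, which settles the case $\log s\in L^1$.

Let $\log s\notin L^1$. By (S), a polynomial $q$ can be chosen so that $\int\Phi(tf,g;1,q)$ is arbitrarily small. For fixed $j$ and large $n$, use in \eqref{eq:Dt} the trial polynomial $z^jq$ for $p=z^j$, and $z^{n-1-j}\bar q$ for $p=z^{n-1-j}$. In both cases $\langle\Delta_n^tp,p\rangle\le\int\Phi(tf_n,g_n;1,q)$. Thus the first and last $2k$ diagonal entries of $\Delta_n^t$ tend to zero. Since $\Delta_n^t$ is bounded and positive semidefinite, $\|\Delta_n^t\Xi_{2k}\|\to0$.
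\end{proof}

For small $\eta>0$ we use the periodic cutoff given on $[-\pi,\pi]$ by
\[
\chi_\eta(\theta)=\min\Big\{1,\frac{\log^+(\eta/|\theta|)}{\log(1/\eta)}\Big\}.
\]
It equals $1$ for $|\theta|\le\eta^2$ and $0$ for $\eta\le|\theta|\le\pi$. For operators depending on $n$ and $\eta$, we write $X\approx Y$ if
\[
\lim_{\eta\to0}\limsup_{n\to\infty}\|X-Y\|=0.
\]

\begin{lemma}\label{lem:near}
If $0\in\Theta$, then $\Delta_nT_n(\chi_\eta)\approx V^*\Gamma_nV\,T_n(\chi_\eta)$.
\end{lemma}

\begin{proof}
Write $\chi=\chi_\eta$. Let $Q$ and $\gamma$ be given by Lemma \ref{lem:CD} for $w=w_n$. All constants below are independent of $n$ and $\eta$. Let $\sigma$ be the periodic indicator of $(0,\pi)$, and let
\[
Q_0=z^{-m}\Pi z^m-z^{n+m}\Pi z^{-n-m},
\]
the projector onto the span of $z^{-m},\dots,z^{n+m-1}$. We first replace $Q$ by $Q_0$, and then pass to the real line.

\emph{Step 1: the cutoff almost commutes with the projectors.} The radial extension of $\chi|_{[-\eta,\eta]}$ to a half-plane has Dirichlet integral $\pi/\log(1/\eta)$. By the Dirichlet principle and Douglas' formula,
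\[
\iint\frac{|\chi(\theta)-\chi(\theta')|^2}{|e^{i\theta}-e^{i\theta'}|^2}\le\frac C{\log(1/\eta)}.
\]
By \eqref{eq:comm}, $[\chi,a\Pi\bar a]\approx0$ uniformly over unimodular functions $a$. In particular $[\chi,P]\approx0$ and $[\chi,Q_0]\approx0$. Lemma \ref{lem:CD}(a) gives $|Q(\theta,\theta')|\le C/|e^{i\theta}-e^{i\theta'}|$ on $[-\eta_1,\eta_1]^2$. Together with part (c), this yields $\|[\chi,Q]\|_2^2\le C/\log(1/\eta)+C\eta$. Hence $[\chi,Q]\approx0$.

\emph{Step 2: $Q$ and $Q_0$ agree away from the extreme frequencies.} Put $\psi(\theta)=\gamma(\theta)-m\theta$ on $[-\eta,\eta]$. Extend $\psi$ by $\psi(2\eta-\theta)$ on $[\eta,3\eta]$, and by the constant $\psi(-\eta)$ on the rest of the circle. By Lemma \ref{lem:CD}(b), $v=e^{-i\psi}$ has Lipschitz constant at most $\Lambda=C(1+m\eta)$ and oscillation at most $2\eta\Lambda$. Define
\[
\widetilde Q=z^{-m}v\,\Pi\,\bar vz^m-z^{n+m}\bar v\,\Pi\,vz^{-n-m}.
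\]
By \eqref{eq:comm}, on $[-\eta,\eta]^2$ the kernel of $\widetilde Q$ is the fraction in Lemma \ref{lem:CD}(a). With $\one_\eta=\one_{[-\eta,\eta]}$ we thus have $\|\one_\eta(Q-\widetilde Q)\one_\eta\|\le C\eta$. By Step 1,
\begin{equation}\label{eq:QQ}
\chi(Q-\widetilde Q)=\chi\one_\eta(Q-\widetilde Q)\one_\eta+[\chi,Q-\widetilde Q](1-\one_\eta)\approx0.
\end{equation}

For $0<\delta\le1$ put $k=\lfloor\delta m\rfloor$. Let $Z_\delta$ be the projector onto the $z^j$ with $-k\le j+m<k$ or $-k\le j-n-m<k$. Note that $Z_\delta P=0$. By Jackson's theorem, or by using a constant, $v$ is approximated by a trigonometric polynomial $\tau$ of degree at most $k$ with uniform error at most
\[
C\Lambda\min\Big\{\eta,\frac1{k+1}\Big\}\le C\Big(\eta+\frac{m\eta}{k+1}\Big)\le\frac{C\eta}\delta .
\]
The commutators $[\Pi,\tau]$ and $[\Pi,\bar\tau]$ annihilate $z^j$ unless $-k\le j<k$. Since
\[
\widetilde Q-Q_0=z^{-m}v[\Pi,\bar v]z^m-z^{n+m}\bar v[\Pi,v]z^{-n-m},
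\]
we conclude that
\begin{equation}\label{eq:edge}
\|(\widetilde Q-Q_0)(I-Z_\delta)\|\le C\eta/\delta .
\end{equation}

\emph{Step 3: the extreme frequencies carry little mass.} We claim that $\|Z_\delta\sigma(I-Z_{\sqrt\delta})\|_2^2\le C\sqrt\delta$ for $\delta\le1/4$. This is trivial if $k=0$. Otherwise $k'=\lfloor\sqrt\delta\,m\rfloor\ge\max\{2k,k/(2\sqrt\delta)\}$. Each of the $4k$ frequencies of $Z_\delta$ is then at distance at least $k'/2$ from those of $I-Z_{\sqrt\delta}$. The $j$-th Fourier coefficient of $\sigma$ is $O(1/|j|)$, so the squared norm is at most $Ck/k'\le C\sqrt\delta$.

Let $Y$ be a fixed word in $\sigma$ and $Q_0$. Then
\[
\|Z_\delta Q_0YP\|\le\|Z_\delta YP\|,\qquad \|Z_\delta\sigma YP\|\le C\delta^{1/4}+\|Z_{\sqrt\delta}YP\|.
\]
By induction on the length, $\sup_n\|Z_\delta YP\|\to0$ as $\delta\to0$. Taking $\delta=\sqrt\eta$ in \eqref{eq:edge} and using \eqref{eq:QQ}, we obtain
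\begin{equation}\label{eq:word}
\chi(Q-Q_0)YP\approx0 .
\end{equation}

\emph{Step 4: the mean.} Put $a=f_n/w_n$ and $b=g_n/w_n$, with $a=b=c_0/2$ where $w_n=0$. Then $c_0\le a+b\le C$. Multiplication by $w_n^{1/2}$ maps $\Pn$ bijectively onto the range of $Q$. Since $G$ commutes with congruences,
\[
\Delta_n=Pw_n^{1/2}Dw_n^{1/2}P,\qquad D=G(QaQ,QbQ)-Q\sqrt{ab}\,Q,
\]
where the mean is taken on the range of $Q$ and extended by zero.

Let $a_0=f_-(1-\sigma)+f_+\sigma$ and $b_0=g_-(1-\sigma)+g_+\sigma$. Then $\chi a\approx\chi a_0$, $\chi b\approx\chi b_0$, and $\chi\sqrt{ab}\approx\chi\sqrt{a_0b_0}$. For a word $Y$ in the letters $Q,a,b,\sqrt{ab}$, let $Y_0$ be the same word in $Q_0,a_0,b_0,\sqrt{a_0b_0}$. It is a fixed linear combination of words in $\sigma$ and $Q_0$. We have $\chi YP\approx\chi Y_0P$ by induction: for a further letter $S$, Step 1 and \eqref{eq:word} give
\[
\chi SYP\approx S\chi YP\approx S\chi Y_0P\approx\chi SY_0P\approx\chi S_0Y_0P .
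\]

By \eqref{eq:PW} and the Weierstrass theorem, $G(A,B)$ is a limit of noncommutative polynomials in $A,B$, uniformly over all HPD pairs of any size with $c_0I\le A+B\le CI$. It follows that $[\chi,D]\approx0$ and $\chi DP\approx\chi D_0P$, where $D_0$ is formed from $Q_0,a_0,b_0$ in the same way as $D$. On the range of $Q_0$, the three compressions in $D_0$ are affine functions of $X=Q_0\sigma Q_0$. Hence $D_0=h(X)$.

\emph{Step 5: passage to the line.} The Fourier transform of $Vp$ is
\[
e^{-i(n-1)\theta/2}\,p(e^{i\theta})\,\frac{\sin(\theta/2)}{\theta/2}.
\]
The squares of the $2\pi$-translates of the last factor have sum $1$, and $\sigma=\one_{(0,\infty)}$ on $(-\pi,\pi)$. Therefore
\[
\|(\Hil V-V\sigma)\chi\|^2\le\sup_{|\theta|\le\eta}\Big(1-\frac{\sin^2(\theta/2)}{(\theta/2)^2}\Big)\le\eta^2 .
\]
Since $VQ_0=\one_{J_N}V$, Step 1 gives
\[
\Hil_NV\chi\approx\one_{J_N}\Hil V\chi Q_0\approx VQ_0\sigma\chi Q_0\approx VX\chi .
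\]
As $[\chi,X]\approx0$, we get $\Hil_N^jV\chi\approx VX^j\chi$ for every $j$. Thus $h(X)\chi\approx V^*h(\Hil_N)V\chi$.

Combining the steps, and using $w_n^{1/2}\chi=\chi$ and $VP=\one_{J_n}V$, we find
\[
\Delta_nT_n(\chi)\approx Pw_n^{1/2}D\chi P\approx P\chi DP\approx Ph(X)\chi P\approx PV^*h(\Hil_N)VP\chi P=V^*\Gamma_nV\,T_n(\chi).\qedhere
\]
\end{proof}

\subsection{The structure of the mean and the number of outliers}

The assumptions made at the beginning of Section \ref{sec:main} remain in force.

\begin{theorem}\label{th:structure}
We have
\[
G(A_n,B_n)=T_n(\sqrt{fg})+\sum_{\vartheta\in\Theta}M_{n,\vartheta}+R_n,
\]
where $\{R_n\}_n$ is norm-bounded and properly clustered at zero. If $\log(f+g)\notin L^1$, then $\|R_n\|\to0$.
\end{theorem}

\begin{proof}
For small $\eta$ put $\chi^\vartheta=\chi_\eta(\cdot-\vartheta)$. Then
\[
\Delta_n-\sum_\vartheta M_{n,\vartheta}=\Delta_nT_n\Big(1-\sum_\vartheta\chi^\vartheta\Big)-\sum_\vartheta M_{n,\vartheta}\big(I-T_n(\chi^\vartheta)\big)+\sum_\vartheta(\Delta_n-M_{n,\vartheta})T_n(\chi^\vartheta).
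\]
A rotation by $\vartheta$ acts as the unitary matrix $\operatorname{diag}(e^{-ij\vartheta})$, so Lemmas \ref{lem:model} and \ref{lem:near} apply at every active jump. For fixed $\eta$, the first two terms on the right are negligible by Lemma \ref{lem:away} and Lemma \ref{lem:model}(c). By Lemma \ref{lem:model}(b) and Lemma \ref{lem:near}, the third is a negligible sequence plus a term $\approx0$. The left side does not depend on $\eta$, and the ideal is closed. Hence the left side is negligible. It differs from $R_n$ by $E_n-\Delta_n$, which tends to zero in norm.
\end{proof}

\begin{theorem}\label{th:count}
Let
\[
\ell_n=\log\Big(1+\frac n{\log(2+\beta_n)}\Big),\qquad \nu(\lambda)=\frac1{2\pi^2}\sum_{\vartheta\in\Theta}\int_{\{h_\vartheta>\lambda\}}\frac{dt}{t(1-t)}.
\]
For all $\lambda,\delta>0$ there is a constant $C$ such that
\begin{equation}\label{eq:count}
|\cnt(\lambda,E_n)-\nu(\lambda)\ell_n|\le\delta\ell_n+C\qquad\text{for all }n.
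\end{equation}
If $\log(f+g)\notin L^1$, then the eigenvalues, in nonincreasing order, also satisfy
\begin{equation}\label{eq:eig}
\max_{1\le j\le n}\Big|\lambda_j(E_n)-\lambda_j\Big(\bigoplus_{\vartheta\in\Theta}W_{L_{n,\vartheta}}(H_\vartheta)\Big)\Big|\to0,
\end{equation}
where an empty direct sum is read as the zero operator.
\end{theorem}

\begin{proof}
For distinct $\vartheta,\vartheta'\in\Theta$, take $\chi$ equal to $1$ near $\vartheta$ and to $0$ near $\vartheta'$. By Lemma \ref{lem:model}(c),
\[
M_{n,\vartheta}M_{n,\vartheta'}=M_{n,\vartheta}(I-T_n(\chi))M_{n,\vartheta'}+M_{n,\vartheta}T_n(\chi)M_{n,\vartheta'}
\]
is negligible. Approximating the square root by polynomials without constant term shows that $M_{n,\vartheta}^{1/2}M_{n,\vartheta'}^{1/2}$ is negligible too.

Let $X_n$ be the block row with blocks $M_{n,\vartheta}^{1/2}$. The matrices $X_nX_n^*=\sum_\vartheta M_{n,\vartheta}$ and $X_n^*X_n$ have the same nonzero eigenvalues, and $X_n^*X_n$ differs from $\bigoplus_\vartheta M_{n,\vartheta}$ by negligible blocks. Now apply Theorem \ref{th:structure}, Lemma \ref{lem:model}(a),(b), and Weyl's inequalities. If $\log s\notin L^1$, all the errors tend to zero in norm, and we obtain \eqref{eq:eig}. In both cases, for $0<\lambda'<\lambda<\lambda''$,
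\[
\sum_\vartheta\cnt\big(\lambda'',W_{L_{n,\vartheta}}(H_\vartheta)\big)-C\le\cnt(\lambda,E_n)\le\sum_\vartheta\cnt\big(\lambda',W_{L_{n,\vartheta}}(H_\vartheta)\big)+C.
\]

The positive level sets of $H_\vartheta$ are finite. So (K) applies at every level, and $|\{H_\vartheta>\lambda\}|$ is continuous in $\lambda>0$. The count $\cnt(\lambda,W_L(H_\vartheta))$ is finite and nondecreasing in $L$. Therefore it differs from $L|\{H_\vartheta>\lambda\}|/2\pi$ by at most $\delta L+C$ for all $L>0$. By \eqref{eq:m},
\[
L_{n,\vartheta}=2\log(1+n/m)=2\ell_n+O(1).
\]
The substitution $t=(1+\tanh\pi\xi)/2$ gives $\frac1\pi\sum_\vartheta|\{H_\vartheta>\lambda\}|=\nu(\lambda)$. Taking $\lambda',\lambda''$ close to $\lambda$ proves \eqref{eq:count}.
\end{proof}

If $fg=0$ a.e., then $E_n$ is the mean itself, and \eqref{eq:disjoint} gives
\begin{equation}\label{eq:nu}
\nu(\lambda)=\frac2{\pi^2}\sum_{\vartheta:\ d_\vartheta>2\lambda}\arccosh\frac{d_\vartheta}{2\lambda}.
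\end{equation}

Since $\ell_n\le\log n+O(1)$, Theorem \ref{th:count} shows that $\{E_n\}_n$ is zero-distributed, which is the GLT formula. The next theorem says exactly when more is true.

\begin{theorem}\label{th:criteria}
\begin{itemize}
\item[(i)] $\{E_n\}_n$ is properly clustered at zero if and only if $\Theta=\emptyset$ or $\liminf_n\beta_n^{1/n}>1$.
\item[(ii)] $\|E_n\|\to0$ if and only if either $f$ and $g$ are proportional a.e., or $\Theta=\emptyset$ and $\log(f+g)\notin L^1$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $\nu$ vanishes identically if and only if $\Theta=\emptyset$. The sequence $\ell_n$ is bounded if and only if $\liminf_n\beta_n^{1/n}>1$. So (i) follows from \eqref{eq:count}.

If $g=cf$, then $G(A_n,B_n)=\big((T_n(f)+\varepsilon_nI)(cT_n(f)+\varepsilon_nI)\big)^{1/2}$, and $\|E_n\|\to0$. Assume now that $f$ and $g$ are not proportional.

Let $\log s\notin L^1$. By \eqref{eq:m}, the lengths $L_{n,\vartheta}$ are bounded away from zero. Also $\|W_L(H_\vartheta)\|$ is positive and nondecreasing in $L$. Hence \eqref{eq:eig} shows that $\|E_n\|\to0$ exactly when $\Theta=\emptyset$.

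Let $\log s\in L^1$. Denote by $e(t)$ the distance in $L^2(tf+g)$ from $\rho_t=tf/(tf+g)$ to the polynomials in $z$. By the monotonicity of $G$, and by \eqref{eq:Dt} with zero shift and $p=1$,
\[
(E_n)_{00}\ge\frac1\pi\int_0^\infty e(t)^2\,t^{-3/2}dt .
\]
Suppose $e(t)=0$, and let $O$ be the outer function with $|O|^2=tf+g$. Then $\rho_tO$ lies in the Hardy space $H^2$, so $\rho_t\in H^\infty$ by Smirnov's theorem. Being real, $\rho_t$ is constant, and $f,g$ are proportional. This contradiction shows that $e(t)>0$ for all $t$. Hence $\|E_n\|$ is bounded away from zero.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The outliers observed by Ilyas, Khan, Loi, and Serra-Capizzano}

In Case 1, Example 1 of \cite[Section 4.4]{IKLS} one has $f(\theta)=\max\{\theta,0\}$ and $g(\theta)=f(-\theta)$ on $(-\pi,\pi)$, and
\[
G_n=G\big(T_n(f)\otimes A+n^{-3}I,\ T_n(g)\otimes B+n^{-3}I\big),\qquad A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad B=\begin{bmatrix}3&1\\1&1\end{bmatrix}.
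\]
Let $\mu_1\simeq2.99393$ and $\mu_2\simeq0.81815$ be the eigenvalues of $G(A,B)$.

\begin{corollary}
We have $\lambda_{\max}(G_n)\to\pi\mu_1/2\simeq4.703$. Moreover, for every $\lambda>0$,
\[
\lim_{n\to\infty}\frac{\cnt(\lambda,G_n)}{\log n}=\frac2{\pi^2}\sum_{j:\ \pi\mu_j>2\lambda}\arccosh\frac{\pi\mu_j}{2\lambda}.
\]
\end{corollary}

\begin{proof}
A unit vector $p\in\Pn$ satisfies $|p|^2\le n$, so at least half of its mass lies in $|\theta|\ge\pi/(2n)$. Hence $T_n(f+g)=T_n(|\theta|)\ge\frac\pi{4n}I$. For $S=T_n(f)\otimes A+T_n(g)\otimes B$ we thus have $n^{-3}I\le\delta_nS$ with $\delta_n=O(n^{-2})$. Adding $\delta_nS$ to both arguments of the mean replaces $R(I-R)$ in \eqref{eq:PW} by $R(I-R)+(\delta_n+\delta_n^2)I$. By monotonicity,
\[
\|G_n-G(T_n(f),T_n(g))\otimes G(A,B)\|=O(1/n).
\]
Here $fg=0$, $\Theta=\{\pi\}$, $d_\pi=\pi$, and $\log s\in L^1$. The count follows from \eqref{eq:count} and \eqref{eq:nu}. It implies $\liminf_n\lambda_{\max}(G_n)\ge\pi\mu_1/2$. The matching upper bound follows from $G(T_n(f),T_n(g))\le\frac12T_n(|\theta|)\le\frac\pi2I$.
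\end{proof}

\subsection{A common zero arc and the role of the shift}

Exponential decay of the prediction error for a density that vanishes on an arc is classical \cite{Rosenblatt}. We need a quantitative form. Let $0<a\le1$ and $k\ge1$, and let $\mathsf C_k$ be the Chebyshev polynomial of degree $k$. Then
\[
p(z)=2\cos^k(a/2)\,z^{k/2}\,\mathsf C_k\Big(\frac{z^{1/2}+z^{-1/2}}{2\cos(a/2)}\Big)
\]
is a polynomial of degree $k$ with $p(0)=1$. It satisfies $|p|\le2e^{-ka^2/8}$ for $a\le|\theta|\le\pi$, and $|p|\le2e^{ka-ka^2/8}$ for $|\theta|<a$. By (S) and a rotation, for any $\theta_0$ and $1\le k<n$,
\begin{equation}\label{eq:cheb}
1/\beta_n\le4e^{-ka^2/4}\Big(\|s_n\|_\infty+e^{2ka}\sup_{|\theta-\theta_0|<a}s_n(\theta)\Big).
\end{equation}

\begin{corollary}\label{cor:arc}
Suppose that $\Theta\ne\emptyset$ and that $f=g=0$ on some arc.
\begin{itemize}
\item[(i)] As $n\to\infty$,
\[
\ell_n=\log\Big(1+\frac n{\log(1/\varepsilon_n)}\Big)+O(1),
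\]
where the fraction is read as zero if $\varepsilon_n=0$.
\item[(ii)] Suppose in addition that $\varepsilon_n=0$, and that, up to a null set, $f+g$ is bounded away from zero on a finite union $\mathcal A$ of closed arcs and vanishes elsewhere. Let $1/(2\pi\varrho_\vartheta)$ be the density at $\vartheta$ of the equilibrium measure of $\mathcal A$ with respect to arc length. Then, for each fixed $j$,
\[
\lambda_j(E_n)\to\lambda_j\Big(\bigoplus_{\vartheta\in\Theta}W_{L_\vartheta}(H_\vartheta)\Big),\qquad L_\vartheta=2\log\frac{1+\varrho_\vartheta}{1-\varrho_\vartheta}<\infty .
\]
\end{itemize}
\end{corollary}

\begin{proof}
We have $\beta_n\le1/(2\varepsilon_n)$, and $\log(2+\beta_n)\le Cn$ by \eqref{eq:m}. For the opposite bound, apply \eqref{eq:cheb} to a zero arc, with $k=\min\{n-1,\lfloor\log(1/\varepsilon_n)/(2a)\rfloor\}$. For large $n$ we obtain $\log(2+\beta_n)\asymp\min\{n,\log(1/\varepsilon_n)\}$. This proves (i).

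For (ii), choose $c_0$ so small that $w_n=\one_{\mathcal A}$ a.e. Each active jump is an interior point of $\mathcal A$. At such a point the Christoffel function of arc length on $\mathcal A$ is asymptotic to $1/n$ times the reciprocal of the equilibrium density \cite[Theorem 1.1 with $\alpha=0$]{DT}. In our normalization this says $n/K_{n,\vartheta}\to\varrho_\vartheta$. Since $m\asymp n$ by the first part of the proof, $\varrho_\vartheta<1$. Hence $L_{n,\vartheta}\to L_\vartheta$, and \eqref{eq:eig} gives the claim.
\end{proof}

Take $f=\one_{(0,a)}$ and $g=\one_{(-a,0)}$ with $0<a<\pi$. Then $\Theta=\{0\}$ and $d_0=1$. The equilibrium density of the arc $[-a,a]$ is
\[
\frac{\cos(\theta/2)}{2\pi\sqrt{\sin^2(a/2)-\sin^2(\theta/2)}},
\]
so $\varrho_0=\sin(a/2)$. For $\varepsilon_n=0$, replacing $N$ by $n/\varrho_0$ in \eqref{eq:disjoint} changes all entries of $M_{n,0}$ uniformly by $o(1/n)$. Theorem \ref{th:structure} then gives \eqref{eq:intro}. The outliers converge to the eigenvalues of the compact operator with kernel $\frac1{2\pi(1-xy)}$ on $L^2(-\varrho_0,\varrho_0)$.

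For the same symbols and $0<\lambda<1/2$, the number of eigenvalues of the mean above $\lambda$ is
\[
\Big(\frac2{\pi^2}\arccosh\frac1{2\lambda}+o(1)\Big)\cdot\begin{cases}\log n&\text{if }\varepsilon_n=n^{-3},\\ (1-b)\log n&\text{if }\varepsilon_n=\exp(-n^b),\ 0<b<1,\end{cases}
\]
and it is bounded if $\varepsilon_n\le e^{-n}$. Thus a shift smaller than every power of $1/n$ can create an unbounded number of outliers of size comparable to $1$.

\subsection{A distant flat zero}

Intermediate rates also occur without any shift. For $\alpha>0$ put
\[
s(\theta)=\min\big\{1,\exp\big(1-(\pi-|\theta|)^{-\alpha}\big)\big\},\qquad f=s\one_{(0,\pi)},\qquad g=s\one_{(-\pi,0)}.
\]
The only discontinuity is at $0$. On $|\theta|\le\pi-1$ the symbols do not depend on $\alpha$.

\begin{corollary}
For $0<\lambda<1/2$,
\[
\lim_{n\to\infty}\frac{\cnt\big(\lambda,G(T_n(f),T_n(g))\big)}{\log n}=\frac2{\pi^2}\arccosh\frac1{2\lambda}\cdot\begin{cases}1&\text{if }\alpha<1,\\[2pt] \dfrac2{\alpha+1}&\text{if }\alpha>1.\end{cases}
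\]
\end{corollary}

\begin{proof}
We use \eqref{eq:count} and \eqref{eq:nu}, with $\Theta=\{0\}$ and $d_0=1$. If $\alpha<1$, then $\log s\in L^1$ and $\ell_n=\log n+O(1)$.

Let $\alpha>1$, let $n$ be large, and put $a=(2n)^{-1/(\alpha+1)}$, so that $2na=a^{-\alpha}$. It suffices to prove that $\log\beta_n\asymp a^{1-\alpha}$, since then $\ell_n=\frac2{\alpha+1}\log n+O(1)$. The lower bound is \eqref{eq:cheb} with $\theta_0=\pi$ and $k=n-1$.

For the upper bound we use the trigonometric Remez inequality \cite[Theorem 5.1.2]{BE}. It states that a real trigonometric polynomial of degree at most $n$, bounded by $1$ outside a set of measure $b\le\pi/2$, is bounded by $e^{4nb}$ everywhere.

Let $p\in\Pn$ attain the minimum in (S), so that $\int s|p|^2=1/\beta_n$. By Markov's inequality, $s|p|^2\le2\pi/(a\beta_n)$ outside a set of measure $a$. Also $s\ge\exp(-a^{-\alpha})$ outside a set of measure $2a$. The Remez inequality for $|p|^2$, with $b=3a$, gives
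\[
\|p\|_\infty^2\le\exp(C_1a^{-\alpha})/\beta_n
\]
for a constant $C_1$. Put $\tilde s=s+\exp(-C_1a^{-\alpha})$. By (S) applied to $\tilde s$,
\[
2/\beta_n\ge\int\tilde s|p|^2\ge\exp\int\log\tilde s\ge\exp(-Ca^{1-\alpha}).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

For scalar unilevel Toeplitz matrices with nonnegative piecewise continuous symbols and vanishing shifts, the rank $o(n)$ in the GLT formula for the geometric mean can be replaced by $\nu(\lambda)\ell_n$, and no smaller leading term is possible. The factor $\nu$ is read off the jumps. The rate $\ell_n$ is set by the prediction error of $f+g+2\varepsilon_n$ and ranges from $\log n$ down to a constant. When $\log(f+g)$ is not integrable, Theorem \ref{th:structure} describes the mean up to an error that tends to zero in norm.

We have not obtained a rate for that error. General matrix-valued symbols and multilevel matrices are also left open, since Lemma \ref{lem:CD} relies on the scalar Schur algorithm.

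\begin{thebibliography}{99}

\bibitem{AKS} Ahmad, D., Khan, M.F., Serra-Capizzano, S. Matrix-sequences of geometric means in the case of hidden (asymptotic) structures. \textit{Mathematics} \textbf{2025}, \emph{13}, 393.

\bibitem{AD} Anderson, W.N., Duffin, R.J. Series and parallel addition of matrices. \textit{J. Math. Anal. Appl.} \textbf{1969}, \emph{26}, 576--594.

\bibitem{Ando} Ando, T. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \textit{Linear Algebra Appl.} \textbf{1979}, \emph{26}, 203--241.

\bibitem{Basor} Basor, E.L. Trace formulas for Toeplitz matrices with piecewise continuous symbols. \textit{J. Math. Anal. Appl.} \textbf{1986}, \emph{120}, 25--38.

\bibitem{BIM} Bini, D.A., Iannazzo, B., Meng, J. Geometric means of quasi-Toeplitz matrices. arXiv:2102.04302, \textbf{2021}.

\bibitem{BE} Borwein, P., Erd\'elyi, T. \textit{Polynomials and Polynomial Inequalities}; Springer: New York, 1995.

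\bibitem{DT} Danka, T., Totik, V. Christoffel functions with power type weights. \textit{J. Eur. Math. Soc.} \textbf{2018}, \emph{20}, 747--796; arXiv:1504.03968.

\bibitem{ELS} Eichinger, B., Luki\'c, M., Simanek, B. An approach to universality using Weyl $m$-functions. arXiv:2108.01629, \textbf{2021}.

\bibitem{GS} Garoni, C., Serra-Capizzano, S. \textit{Generalized Locally Toeplitz Sequences: Theory and Applications. Vol. I}; Springer: Cham, 2017.

\bibitem{IKLS} Ilyas, A., Khan, M.F., Loi, V., Serra-Capizzano, S. Geometric means of HPD GLT matrix-sequences: a maximal result beyond invertibility assumptions on the GLT symbols. arXiv:2505.03256, \textbf{2025}.

\bibitem{KMS} Kac, M., Murdock, W.L., Szeg\H o, G. On the eigenvalues of certain Hermitian forms. \textit{J. Rational Mech. Anal.} \textbf{1953}, \emph{2}, 767--800.

\bibitem{KP} Koppelman, W., Pincus, J.D. Spectral representations for finite Hilbert transformations. \textit{Math. Z.} \textbf{1959}, \emph{71}, 399--407.

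\bibitem{KA} Kubo, F., Ando, T. Means of positive linear operators. \textit{Math. Ann.} \textbf{1980}, \emph{246}, 205--224.

\bibitem{LW} Landau, H.J., Widom, H. Eigenvalue distribution of time and frequency limiting. \textit{J. Math. Anal. Appl.} \textbf{1980}, \emph{77}, 469--481.

\bibitem{PW} Pusz, W., Woronowicz, S.L. Functional calculus for sesquilinear forms and the purification map. \textit{Rep. Math. Phys.} \textbf{1975}, \emph{8}, 159--170.

\bibitem{Remling} Remling, C. The absolutely continuous spectrum of Jacobi matrices. \textit{Ann. of Math.} \textbf{2011}, \emph{174}, 125--171.

\bibitem{Rog} Rogosinski, W. \"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen. \textit{Math. Z.} \textbf{1932}, \emph{35}, 93--121.

\bibitem{Rosenblatt} Rosenblatt, M. Some purely deterministic processes. \textit{J. Math. Mech.} \textbf{1957}, \emph{6}, 801--810.

\bibitem{Simon} Simon, B. \textit{Orthogonal Polynomials on the Unit Circle. Part 1: Classical Theory}; American Mathematical Society: Providence, 2005.

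\end{thebibliography}
\end{document}
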